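# EXPECTED DESCENT WITHOUT A MARGIN: CONVERGENCE AND COST OF MINIMAL CLIENT PARTICIPATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Progress-guided federated learning asks, in each round, for the fewest clients whose update lowers the loss in expectation. This rule discards the descent margin on which standard convergence proofs rely. We show that it converges anyway, and we determine the cost. For $L$-smooth clients with a $\mu$-strongly convex average and a small constant stepsize, every count policy with nonpositive expected loss change converges almost surely. No heterogeneity bound is needed. When the objective has a Lipschitz Hessian and client gradients stay bounded, the rate is linear with an exponent proportional to $1/M$, where $M$ is the number of clients. This dependence on $M$ is sharp. On mean estimation with a large population, minimizing the count in each round raises the total number of uploads from $\widetilde O(1/\varepsilon)$ to $\Omega(1/\varepsilon^2)$. Finally, at stepsizes of order $\mu/L^2$, the loss can decrease strictly along every sample path and never approach its minimum, even when all clients are strongly convex.

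## 1 INTRODUCTION

A federated server can save uploads by sampling fewer clients, at the price of a noisier update. Anonymous (2026) handle this trade-off with a reference rule: use the smallest client count whose expected next-round loss change is negative. Their controller, Intelligent Selection of Participants (ISP), approximates this rule by a finite search.

Their general stationarity results assume that the expected decrease is a fixed fraction of the squared gradient norm. The rule itself works against this assumption, since it removes clients until one more removal would eliminate the decrease. Their Example F.3 shows that descent without a margin can stall. This leaves a basic question: *when is the sign of the expected loss change enough for convergence, and what is lost by using only the sign?*

Our answer rests on the fact that clients in a finite population are drawn repeatedly. A repeated client pushes the model further in a direction it has already moved, so the loss must fluctuate. A nonnegative process that keeps fluctuating and does not increase in expectation is driven to zero.

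**MAIN CONTRIBUTIONS.**

- **Convergence from the sign alone.** For strongly convex objectives, we prove almost-sure convergence under a stepsize condition that involves only $L$ and $\mu$ (Theorem 4.3).
- **A sharp rate in the population size.** With a Lipschitz Hessian and fixed problem constants, the worst-case expected time to halve the optimality gap at stepsize $\gamma$ is $\Theta(M/\gamma)$ (Theorems 4.4 and 5.1). Gradient descent needs $O(1/\gamma)$ rounds.
- **Limits of the rule.** The rule can square the dependence of communication on accuracy (Theorem 5.1). It can also stall at stepsizes far below $1/L$, which makes our stepsize condition sharp up to a constant for quadratic objectives (Theorem 5.2).

## 2 RELATED WORK

**Client-count selection.** The closest results are those of Anonymous (2026). Their Corollary F.2 assumes a uniform progress coefficient. Their Theorem F.8 covers the finite search, but requires responses separated from zero and client gradients that all vanish at stationary points. We treat exact responses and need none of these conditions. Their Example F.3 uses two nonconvex clients and a stepsize equal to the reciprocal of the objective's smoothness constant. Our counterexamples borrow its idea of approaching an invariant level set from outside.

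**Adaptive sample sizes.** The norm test, the inner-product test and big-batch SGD bound the sampling error relative to the gradient (Byrd et al., 2012; Bollapragada et al., 2018; De et al., 2016). Their analyses choose a stepsize that leaves a strict margin. For example, the contraction factor $1-2\mu\gamma(1-L\gamma\beta/2)$ of De et al., with $\beta$ measuring the noise, equals one when the margin vanishes. Jastrzębski (2026) sets sample sizes from past gradients and also secures strict descent, for an augmented potential. Balles et al. (2016) and McCandlish et al. (2018) choose batch sizes from the progress per sample. Geometrically growing batches attain $O(1/\varepsilon)$ work on strongly convex problems (Bottou et al., 2018).

**Stochastic stability.** Studying the limit set of a supermartingale goes back to Kushner (1967). Fractional powers of a Lyapunov function are a classical way to obtain almost-sure stability without mean-square contraction (Khasminskii, 2012). We use both ideas. They give convergence only once the noise is known to move the Lyapunov function. Our contribution is to derive this property, with its sharp dependence on $M$, from the finite-sum structure.

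## 3 METHOD

### 3.1 Problem Setup

Let $f=\frac1M\sum_{i=1}^M f_i$ on $\mathbb R^d$, with $M\ge2$. For a cohort $C\subseteq[M]$ and a stepsize $\gamma>0$, write

$$g_x(C)=\frac1{|C|}\sum_{i\in C}\nabla f_i(x),\qquad T_Cx=x-\gamma g_x(C).$$

The *response* of a count $m$ is

$$\Phi_x(m)=\mathbb E f(T_Cx)-f(x),$$

where $C$ is a uniform $m$-subset of $[M]$. Training starts from a fixed $x^0$. In round $t$, a policy chooses $m_t$ from the history, possibly at random. The server then draws a fresh uniform $m_t$-subset $C_t$ and sets $x^{t+1}=T_{C_t}x^t$.

**Definition 3.1** (Admissible policy). A policy is *admissible* if $\Phi_{x^t}(m_t)\le0$ in every round.

The *reference rule* of Anonymous (2026, Equation (2)) is

$$m_t=\min\{m\in[M]:\Phi_{x^t}(m)<0\}.\tag{1}$$

For $L$-smooth $f$ and $\gamma<2/L$, this set contains $M$ at every nonstationary point. At a stationary point we take $m_t=M$. The rule is then admissible.

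Our objectives have a unique minimizer $x^\star$, and we write $F_t=f(x^t)-f(x^\star)$. Admissibility says that $F_t$ is a nonnegative supermartingale.

### 3.2 Our methodology

Three research questions outline the argument. Full proofs are in the appendices.

**RQ 1** (Limiting behavior). *Can the iterates keep moving on a suboptimal level set?*

In the limit, every possible step would have to preserve the loss. Using the same cohort twice would then put three nearly collinear points on one level set, contradicting strong convexity. However, the policy can prevent a repetition by changing the count. We therefore start from the largest count that occurs infinitely often. Repeating its cohort is an average of steps that the policy does allow.

**RQ 2** (Measuring progress). *Which quantity decreases when the expected loss does not?*

Let $R_t=\sqrt{F_t}$, and let $\mathbb E_t$ condition on the history including $m_t$. Expanding a square gives

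$$2R_t\,(R_t-\mathbb E_tR_{t+1})=\mathbb E_t(R_{t+1}-R_t)^2-\Phi_{x^t}(m_t).\tag{2}$$

Thus both descent and fluctuation lower the expected square root of the gap.

**RQ 3** (Forced fluctuation). *How much must the loss fluctuate?*

At a single model, all cohorts may give the same loss, so one round gives no lower bound. We instead work over a block of rounds. We show that, unless the block already makes progress, the next loss is positively correlated with the overlap between the next cohort and the earlier ones. Cauchy–Schwarz turns this correlation into a fluctuation bound of order $1/M$.

## 4 THEORETICAL ANALYSIS

**Assumption 4.1** (Smooth clients and strongly convex objective). Every $\nabla f_i$ is $L$-Lipschitz and $f$ is $\mu$-strongly convex. We write $\kappa=L/\mu$.

Individual clients may be nonconvex and may disagree arbitrarily at $x^\star$. The next assumption is used only for the rate.

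**Assumption 4.2** (Regular curvature). The Hessian of $f$ is $L_2$-Lipschitz. If $L_2>0$, then almost surely $\|\nabla f_i(x^t)\|\le G$ for all $i,t$. We write $\Lambda=L^2+L_2G$, with $\Lambda=L^2$ for quadratic $f$.

The gradient bound is automatic when all clients are $\mu$-strongly convex and $\gamma\le1/L$, as in regularized logistic regression. Indeed, with $G_\star=\max_i\|\nabla f_i(x^\star)\|$, we have $\|T_Cx-x^\star\|\le(1-\gamma\mu)\|x-x^\star\|+\gamma G_\star$. Hence $G=G_\star+L\max\{\|x^0-x^\star\|,G_\star/\mu\}$ works.

**Convergence without a margin.** The first result needs no information about the size of the response.

**Theorem 4.3** (Almost-sure convergence). *Under Assumption 4.1, if $\gamma\le1/(8L\kappa^{3/2})$, every admissible policy satisfies $x^t\to x^\star$ almost surely.*

The stepsize does not depend on the population, dimension, heterogeneity or initial point. Responses equal to zero are allowed. The proof is in Appendix A.

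**The rate of convergence.** The second result quantifies the effect of repeated participation.

**Theorem 4.4** (Linear rate). *There is an absolute constant $c>0$ with the following property. Under Assumptions 4.1 and 4.2, if $M\ge4$ and $\gamma\le c\mu/\Lambda$, every admissible policy satisfies, for all $T$,*

$$\mathbb E\sqrt{F_T}\le2\sqrt{F_0}\,\exp\!\left(-c\,\frac{\mu^2}{\kappa\Lambda}\cdot\frac{\gamma\mu T}{M}\right).\tag{3}$$

For a quadratic objective, Markov's inequality gives $F_T\le\varepsilon$ with probability at least $1-\beta$ after

$$T=O\!\left(\frac{\kappa^3M}{\gamma\mu}\log\frac{2F_0}{\varepsilon\beta}\right)$$

rounds, for $\varepsilon\le F_0$. In general, for fixed $\mu$ and $\Lambda$, summing the tail bound from (3) shows that the expected time to halve the gap is $O(M/\gamma)$. The proof is in Appendix B.

## 5 EXACT EXAMPLES AND LOWER BOUNDS

**The cost of the smallest count.** Consider estimating the mean of the vertices of a simplex. On the hyperplane $\mathbf 1^\perp\subset\mathbb R^M$, let

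$$f_i(x)=\tfrac12\big\|x-(\mathbf 1_{\{i\}}-\mathbf 1/M)\big\|^2.\tag{4}$$

Here $\mu=L=1$. Let $\tau_\varepsilon=\min\{t:F_t\le\varepsilon\}$.

**Theorem 5.1** (Rounds and uploads). *There is an absolute constant $c>0$ such that, for $\gamma\le1/12$, the reference rule on (4) has the following properties.*

1. *For some initial point, $\mathbb E\tau_{F_0/2}\ge cM/\gamma$.*
2. *For every initial point and every $\varepsilon$ with $\gamma/M\le\varepsilon\le\min\{\gamma,F_0/4\}$,*

$$\mathbb E\tau_\varepsilon\ge\frac c\varepsilon,\qquad \mathbb E\sum_{t<\tau_\varepsilon}m_t\ge\frac{c\gamma}{\varepsilon^2}.$$

*In the second case, the fixed count $\lceil\gamma/\varepsilon\rceil$ reaches the same target with $O(\varepsilon^{-1}\log(F_0/\varepsilon))$ expected uploads.*

The first part matches Theorem 4.4 in both $M$ and $\gamma$. The second counts only training uploads, so the loss of efficiency remains even if the search is exact and free. Appendix C shows that the break-even count grows by only $O(\gamma)$ per round in expectation.

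**The need for a small step.** The stepsize conditions above cannot be replaced by $\gamma\le c/L$ for any absolute $c>0$.

**Theorem 5.2** (Strict descent without convergence to the minimum). *There is an absolute constant $K$ such that the following holds for all sufficiently large $\kappa$. There are problems satisfying Assumption 4.1 with $L/\mu=\kappa$, and initial points, for which the reference rule with $\gamma=K^2\mu/L^2$ always selects one client and, on every sample path,*

$$F_0>F_1>F_2>\cdots,\qquad \inf_tF_t>0.$$

*The problem can be chosen with either of the following properties:*

1. *$M=4$, $d=2$, and $f$ is quadratic;*
2. *every client is $\mu$-strongly convex.*

The first construction shows that $\mu/L^2$ is the correct order of the stepsize threshold for quadratic objectives. In both constructions, every one-client candidate lowers the loss. Algorithm 2 of Anonymous (2026) therefore stalls too, for every pool size, search depth and reuse window. The proof is in Appendix D.

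## 6 CONCLUSION

For strongly convex objectives and small constant steps, the sign of the expected loss change suffices for convergence. Under regular curvature, giving up the margin costs a factor of order $M$ in the worst-case time to halve the gap.

Our positive results require an admissible count in every round. They do not cover ISP's estimation errors, count reuse or local training. Without Assumption 4.2, we locate the stepsize threshold only between the orders $\kappa^{-3/2}/L$ and $\kappa^{-1}/L$. We also do not claim that the power of $\kappa$ in (3) is optimal, or that $M$ must multiply the entire factor $\log(1/\varepsilon)$.

# Appendix

Proof-specific notation is local to each appendix.

## A ALMOST-SURE CONVERGENCE

*Proof of Theorem 4.3.* **The limit set.** The nonnegative supermartingale $F_t$ converges almost surely. By strong convexity, the trajectory is then bounded. Its set $\Omega$ of limit points is nonempty, and $f$ is constant on $\Omega$. Let $\Omega_m$ consist of the limit points along rounds with $m_t=m$, so that $\Omega=\bigcup_m\Omega_m$.

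Fix a cohort $C$ and a ball $B$ with rational center and radius. By Lévy's conditional Borel–Cantelli lemma, almost surely, if $\{x^t\in B,\ m_t=|C|\}$ occurs infinitely often, so does $\{x^t\in B,\ C_t=C\}$. There are countably many such pairs, and $T_C$ is continuous. Hence, almost surely,

$$T_C\,\Omega_{|C|}\subseteq\Omega\quad\text{for every }C.\tag{5}$$

**The largest recurring count.** Fix such a trajectory. Let $m$ be the largest count with $\Omega_m\ne\emptyset$, and take $x\in\Omega_m$. For an arbitrary $m$-subset $C$, put $y=T_Cx$ and $u=y-x$. By (5), $y\in\Omega_k$ for some $k\le m$.

For every $k$-subset $C'\subseteq C$, (5) gives $f(T_{C'}y)=f(y)$. Convexity then gives $\langle\nabla f(y),g_y(C')\rangle\ge0$. Averaging over $C'$ yields $\langle\nabla f(y),g_y(C)\rangle\ge0$. Since $u=-\gamma g_x(C)$,

$$\langle\nabla f(y),u\rangle\le\gamma\langle\nabla f(y),g_y(C)-g_x(C)\rangle\le\gamma L\|\nabla f(y)\|\,\|u\|.$$

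Because $f(x)=f(y)$, the left side equals $f(x)-f(y)-\langle\nabla f(y),x-y\rangle$. Strong convexity and smoothness therefore give

$$\langle\nabla f(y),u\rangle\ge\max\left\{\frac\mu2\|u\|^2,\ \frac1{2L}\|\nabla f(y)-\nabla f(x)\|^2\right\}.$$

Combining the last two displays,

$$\|u\|\le2\gamma\kappa\|\nabla f(y)\|,\qquad \|\nabla f(y)-\nabla f(x)\|\le2\gamma L\sqrt\kappa\,\|\nabla f(y)\|\le\frac{\|\nabla f(y)\|}{4\kappa}.$$

In particular, $\|\nabla f(y)\|\le\frac43\|\nabla f(x)\|$. Using $\langle\nabla f(y),u\rangle\ge0$, we obtain

$$\gamma\langle\nabla f(x),g_x(C)\rangle\le\langle\nabla f(y)-\nabla f(x),u\rangle\le\frac\gamma2\|\nabla f(y)\|^2\le\frac{8\gamma}9\|\nabla f(x)\|^2.$$

The average of the left side over $C$ is $\gamma\|\nabla f(x)\|^2$. Thus $\nabla f(x)=0$, so $F_t\to0$ and $x^t\to x^\star$. □

## B THE LINEAR RATE

### B.1 Reduction to one block

We use two small absolute constants, $\delta$ and then $\rho\le\delta$. Constants hidden in $O(\cdot)$ are absolute and independent of both. Assume $\gamma\le\delta\mu/(2\Lambda)$, and set

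$$\ell=\left\lfloor\frac{\delta\mu}{\gamma\Lambda}\right\rfloor\ge2,\qquad\theta=\gamma\mu\ell.$$

Then

$$\gamma\ell L\kappa\le\delta,\qquad\gamma\ell L_2G\le\delta\mu,\qquad\frac{\delta\mu^2}{2\Lambda}\le\theta\le\delta.\tag{6}$$

**Proposition B.1** (Block contraction). *There are absolute constants $\delta,c_1\in(0,1)$ such that, under Assumptions 4.1 and 4.2 with $M\ge4$, every admissible policy satisfies*

$$\mathbb ER_\ell\le\left(1-\frac{c_1\theta^2}{\kappa M}\right)R_0.$$

*Proof of Theorem 4.4.* Apply the proposition conditionally to consecutive blocks. On the last incomplete block, use that $R_t$ is a supermartingale. This gives

$$\mathbb ER_T\le R_0\exp\!\left(-\frac{c_1\theta^2}{\kappa M}\Big(\frac T\ell-1\Big)\right).$$

Now use $\theta^2/\ell=\theta\gamma\mu$ and (6). □

**Local geometry.** Let $H=\nabla^2f(x^0)$, with inner product $\langle u,z\rangle_H=u^\top Hz$. If $L_2>0$, all possible iterates $x^0,\dots,x^\ell$ lie in the ball of radius $\gamma\ell G$ around $x^0$. On this ball, or everywhere if $L_2=0$, (6) gives $(1-\delta)H\preceq\nabla^2f\preceq(1+\delta)H$. For $x,y$ in this region and any $z$,

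$$\big|\langle\nabla f(y)-\nabla f(x),z\rangle-\langle y-x,z\rangle_H\big|\le\delta\|y-x\|_H\|z\|_H.\tag{7}$$

**Sampling.** For round $s$, define

$$n_s=\nabla f(x^s),\qquad\eta_{s,i}=\gamma\big(n_s-\nabla f_i(x^s)\big),\qquad w_s=\frac{\mathbf 1_{C_s}}{m_s}-\frac{\mathbf 1}M.$$

Then $\sum_i\eta_{s,i}=0$, and $x^{s+1}=x^s-\gamma n_s+\xi_s$ with $\xi_s=\sum_iw_{s,i}\eta_{s,i}$. Put $q_s=(M-m_s)/(m_s(M-1))\le1$. Uniform sampling gives

$$\mathbb E_sw_s=0,\qquad\mathbb E_sw_sw_s^\top=\frac{q_s}M\Big(I-\frac{\mathbf 1\mathbf 1^\top}M\Big),\qquad\|w_s\|^2\le q_s.\tag{8}$$

The table collects the remaining notation.

| Symbol | Definition | Meaning |
|---|---|---|
| $a_s$ | $\gamma\lVert n_s\rVert^2$ | first-order decrease |
| $e_{s,i}$ | $\lVert\eta_{s,i}\rVert_H^2$ | squared deviation of client $i$ |
| $\sigma_s^2$ | $M^{-1}\sum_ie_{s,i}$ | population variance |
| $v_s$ | $q_s\sigma_s^2=\mathbb E_s\lVert\xi_s\rVert_H^2$ | variance of the step |
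| $\phi_s$ | $-\Phi_{x^s}(m_s)\ge0$ | expected decrease of $F$ |
| $D_s$ | $R_s-\mathbb E_sR_{s+1}\ge0$ | expected decrease of $R$ |
| $V_s$ | $\mathbb E_s(R_{s+1}-R_s)^2$ | fluctuation of $R$ |

Identity (2) reads $2R_sD_s=V_s+\phi_s$. By Taylor's theorem, $2(a_s-\phi_s)$ lies within a factor $1\pm\delta$ of $v_s+\gamma^2\|n_s\|_H^2$. Since $\gamma^2\|n_s\|_H^2\le\delta a_s$,

$$(2-3\delta)a_s-2\phi_s\le v_s\le(2+3\delta)a_s.\tag{9}$$

### B.2 The effect of including one client

Fix a round $t<\ell$ with count $k<M$, condition on its history, and drop the round index. Define

$$b=\frac Mq\,\mathbb E\big[(f(T_Cx)-f(x))\,w\big]\in\mathbb R^M,\qquad p=\mathbb E\nabla f(T_Cx).$$

Set $\iota=1/(M-1)$ and $\lambda=(M-1)/(2(M-2))$. Since $M\ge4$, we have $\lambda\in[\frac12,\frac34]$.

**Lemma B.2** (Inclusion effects). *The vector $b$ satisfies*

$$\sqrt q\,\|b\|\le2R\sqrt{MV}+MV\tag{10}$$

*and, for every client $i$,*

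$$b_i=\langle p,\eta_i\rangle+\lambda(q-\iota)(e_i-\sigma^2)+O(\delta)(q+\iota)(e_i+\sigma^2).\tag{11}$$

*Proof.* If $\Delta$ is the increment of $R$, the loss increment is $2R\Delta+\Delta^2$. For a unit vector $z$, (8) and Cauchy–Schwarz give

$$\langle b,z\rangle\le\frac Mq\Big(2R\sqrt{Vq/M}+V\sqrt q\Big).$$

This proves (10).

For (11), conditioning on whether $i\in C$ gives

$$\begin{aligned}b_i&=\frac{k(M-1)}M\Big(\mathbb E[f(T_Cx)\mid i\in C]-\mathbb E[f(T_Cx)\mid i\notin C]\Big)\\&=\frac1M\sum_{j\ne i}k\,\mathbb E_S\big[f(T_{S\cup\{i\}}x)-f(T_{S\cup\{j\}}x)\big],\end{aligned}\tag{12}$$

where $S$ is a uniform $(k-1)$-subset of $[M]\setminus\{i,j\}$.

Fix $j$. Given $S$, let $z$ be uniform on the segment joining the two candidate models. The $j$th summand in (12) is then $\mathbb E\langle\nabla f(z),\eta_i-\eta_j\rangle$. Since $\sum_l\eta_l=0$,

$$\mathbb Ez-\mathbb ET_Cx=\frac1k\Big(\frac12-\frac{k-1}{M-2}\Big)(\eta_i+\eta_j)=\lambda(q-\iota)(\eta_i+\eta_j).$$

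Couple $C$ and $S$ through a uniform ordering of $[M]$. Let $C$ be its first $k$ clients, and let $S$ be its first $k-1$ clients other than $i,j$. Apart from $i,j$, these sets can differ only in the $(k-1)$th and $k$th of the other clients. Each of those, when it exists, is uniform on $[M]\setminus\{i,j\}$. Hence

$$\mathbb E\|z-T_Cx\|_H=O\big(\|\eta_i\|_H+\|\eta_j\|_H+\sigma\big)/k.$$

Applying (7) between $T_Cx$ and $z$ shows that the $j$th summand equals

$$\langle p,\eta_i-\eta_j\rangle+\lambda(q-\iota)(e_i-e_j)+O(\delta)(e_i+e_j+\sigma^2)/k.$$

Sum over $j$, divide by $M$, and use $1/k\le q+\iota$. □

### B.3 Proof of Proposition B.1

If $R_0=0$, the supermartingale stays at zero. Otherwise, define $\epsilon=1-\mathbb ER_\ell/R_0$. We may assume

$$\epsilon\le\frac{\rho\theta^2}{\kappa M},\tag{13}$$

since the opposite case gives the proposition for any $c_1\le\rho$.

We have $\sum_{s<\ell}\mathbb ED_s=\epsilon R_0$. There is therefore a deterministic round $t$ with

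$$\ell/2\le t<\ell,\qquad\mathbb ED_t\le3\epsilon R_0/\ell.\tag{14}$$

Let $b$ and $p=\mathbb E_tn_{t+1}$ refer to this round, where $b$ is defined when $m_t<M$. Set

$$W=\sum_{s<t}w_s,\qquad X=\sum_{s<t}\xi_s,\qquad\Theta=ta_0.$$

Strong convexity gives $a_s\ge2\gamma\mu F_s$, so $\Theta\ge\theta F_0$. We will bound $\langle b,W\rangle$ from below by (11) and from above by (10).

**Step 1: Motion within the block.** Let $A=\max_{s\le\ell}\mathbb Ea_s$, which is finite because there are finitely many paths. For $s\le\ell$, martingale orthogonality, (9) and (6) give

$$\mathbb E\Big\|\sum_{r<s}\xi_r\Big\|_H^2\le3\ell A,\qquad\mathbb E\Big\|\gamma\sum_{r<s}n_r\Big\|_H^2\le\gamma L\ell^2A\le\delta\ell A.\tag{15}$$

Also,

$$\|n_s-n_0\|^2\le L\langle n_s-n_0,x^s-x^0\rangle\le2L\|x^s-x^0\|_H^2.$$

Thus $\gamma\mathbb E\|n_s-n_0\|^2=O(\delta A)$, and $\sqrt A\le\sqrt{a_0}+O(\sqrt{\delta A})$. For small $\delta$, it follows that

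$$A\le2a_0,\qquad\mathbb E|a_s-a_0|=O(\sqrt\delta)a_0,\qquad\mathbb E\|x^s-x^0\|_H^2=O(\Theta).\tag{16}$$

Client smoothness gives $\|\eta_{r,i}-\eta_{s,i}\|\le2\gamma L\|x^r-x^s\|$. Therefore $\zeta_{r,s}=\max_i\|\eta_{r,i}-\eta_{s,i}\|_H$ satisfies

$$\zeta_{r,s}^2\le4\gamma^2L^3\|x^r-x^s\|^2,\qquad\mathbb E\zeta_{r,s}^2=O(\gamma^2L^2\kappa\ell a_0)=O(\delta^2)a_0.\tag{17}$$

By Young's inequality, for any two rounds of the block,

$$e_{r,i}\le(1+\delta)e_{s,i}+2\zeta_{r,s}^2/\delta,\qquad\sigma_r^2\le(1+\delta)\sigma_s^2+2\zeta_{r,s}^2/\delta.\tag{18}$$

**Step 2: The gradient is correlated with past noise.** By Jensen's inequality and (13),

$$\sum_{s<\ell}\mathbb E\phi_s=F_0-\mathbb EF_\ell\le2\epsilon F_0\le\delta\Theta.$$

Hence (9) and (16) give $\mathbb E\|X\|_H^2=\sum_{s<t}\mathbb Ev_s=(2+O(\sqrt\delta))\Theta$. Using $\mathbb EX=0$, then (7), and then (15) with $\mathbb E_t\xi_t=0$, we obtain

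$$\begin{aligned}\mathbb E\langle p,X\rangle&=\mathbb E\langle n_{t+1}-n_0,X\rangle\\&=\mathbb E\langle x^{t+1}-x^0,X\rangle_H+O(\delta)\Theta\\&=(2+O(\sqrt\delta))\Theta.\end{aligned}\tag{19}$$

**Step 3: The other terms cannot cancel this correlation.** Write $\sum_iW_i\eta_{t,i}=X+Z$. Since $\|w_s\|_1\le2$, we have $\|Z\|\le4\gamma L\sum_{s<t}\|x^t-x^s\|$. By (16),

$$\mathbb E\|Z\|^2=O(\gamma^2L^2\ell^2\Theta/\mu),\qquad\mathbb E\|p\|^2\le2a_0/\gamma.$$

Cauchy–Schwarz and (6) now give

$$\mathbb E|\langle p,Z\rangle|=O(\sqrt\delta)\Theta.\tag{20}$$

Let $W^\pm=\sum_{s<t}(w_s)_\pm$, with positive and negative parts taken coordinatewise. Then $W=W^+-W^-$ and $W_i^-\le t/M$. Both $W^\pm$ have the same coordinate sum, which is at most $t$. With $\tilde e_t=e_t+\sigma_t^2\mathbf 1$, these facts imply

$$(q_t-\iota)\langle e_t,W\rangle\ge(q_t-\iota)_+\big(\langle e_t,W^+\rangle-t\sigma_t^2\big)-\iota\langle e_t,W^+\rangle,$$

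$$\langle\tilde e_t,W^++W^-\rangle\le\langle e_t,W^+\rangle+3t\sigma_t^2.$$

Pair (11) with $W$, and use these inequalities together with $q_t+\iota\le(q_t-\iota)_++2\iota$. The term $(q_t-\iota)_+\langle e_t,W^+\rangle$ has coefficient $\lambda-O(\delta)\ge0$ and can be dropped. Thus, whenever $m_t<M$,

$$\langle b,W\rangle\ge\langle p,X\rangle-Q,\tag{21}$$

where, for an absolute constant $K_1$, we define on every path

$$\begin{aligned}Q={}&|\langle p,Z\rangle|+\big(\tfrac34+K_1\delta\big)\,t\,(v_t-\iota\sigma_t^2)_+\\&+\tfrac34\iota\langle e_t,W^+\rangle+K_1\delta\iota\langle\tilde e_t,W^++W^-\rangle\ \ge0.\end{aligned}$$

To estimate $\mathbb EQ$, expand $W^\pm$ as sums over $s$. In the $s$th summand, use (18) to replace $e_t,\sigma_t^2$ by $e_s,\sigma_s^2$. Since $\mathbb E_s(w_{s,i})_\pm=(M-m_s)/M^2$,

$$\iota\,\mathbb E_s\langle e_s,(w_s)_\pm\rangle=\iota\sigma_s^2(1-m_s/M)\le\min\{\iota\sigma_s^2,v_s\}.$$

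The same holds with $\sigma_s^2\mathbf 1$ in place of $e_s$. With (17) and (20), this gives

$$\mathbb EQ\le\big(\tfrac34+O(\delta)\big)\sum_{s<t}\mathbb E\Big[(v_t-\iota\sigma_t^2)_++\min\{\iota\sigma_s^2,v_s\}\Big]+O(\sqrt\delta)\Theta.$$

By (18) and the identity $(v-u)_++\min\{u,v\}=v$, the bracket is at most

$$(1+\delta)\max\{v_s,v_t\}+2\zeta_{s,t}^2/\delta.$$

Its expectation is at most $(2+O(\sqrt\delta))a_0$ by (9), (16) and (17). Therefore $\mathbb EQ\le(\frac32+O(\sqrt\delta))\Theta$. In view of (19), we can now fix $\delta$ so that

$$\mathbb E\langle p,X\rangle-\mathbb EQ\ge\Theta/3.\tag{22}$$

**Step 4: Removing exceptional paths.** Define

$$\mathcal G=\left\{R_0/2\le R_t\le2R_0,\quad D_t\le\frac{\gamma\mu R_0}{16M}\right\}.$$

Since $\mathbb EF_t\le F_0$ and $\mathbb ER_t\ge(1-\epsilon)R_0$, we have $\mathbb E(R_t-R_0)^2\le2\epsilon F_0$. Markov's inequality, (13) and (14) give

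$$\mathbb P(\mathcal G^c)\le8\epsilon+48\epsilon M/\theta=O(\rho\theta/\kappa).$$

Using $F_t\le2F_0+2(R_t-R_0)^2$, we obtain $\mathbb E[F_t\mathbf 1_{\mathcal G^c}]=O(\rho\Theta/\kappa)$. Moreover, $\|p\|^2\le2L\,\mathbb E_tF_{t+1}\le2LF_t$ and $\mathbb E\|X\|^2=O(\Theta/\mu)$. Consequently,

$$\mathbb E\big[|\langle p,X\rangle|\mathbf 1_{\mathcal G^c}\big]=O(\sqrt\rho)\Theta.$$

On $\mathcal G$, we have $V_t+\phi_t=2R_tD_t\le\gamma\mu F_0/(4M)$ and $a_t\ge\gamma\mu F_0/2$. By (9),

$$v_t\ge\gamma\mu F_0/2\quad\text{on }\mathcal G.\tag{23}$$

In particular, $m_t<M$ there. Fix $\rho$ small enough. Then (21), (22) and $Q\ge0$ yield

$$\mathbb E[\langle b,W\rangle\mathbf 1_{\mathcal G}]\ge\Theta/4.\tag{24}$$

**Step 5: From correlation to progress.** On $\mathcal G$, we have $MV_t\le F_0$ and $V_t\le4R_0D_t$. Thus (10) gives $q_t\|b\|^2\le100F_0MR_0D_t$. Since $q_t=v_t/\sigma_t^2$, (23) implies

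$$\|b\|^2\le\frac{200\,\sigma_t^2MR_0D_t}{\gamma\mu}\quad\text{on }\mathcal G.\tag{25}$$

On the same event, strong convexity gives $\|x^t-x^0\|^2=O(F_0/\mu)$. By (17) and $\gamma L^2\le\mu$, it follows that $\sigma_t^2\le2\sigma_0^2+O(\kappa a_0)$ there. Martingale orthogonality gives $\mathbb E\|W\|^2\le\sum_{s<t}\mathbb Eq_s\le t$, and hence also

$$\sigma_0^2\,\mathbb E\|W\|^2\le\sum_{s<t}\mathbb E[2v_s+2\zeta_{0,s}^2]=O(\Theta).$$

Therefore $\mathbb E[\sigma_t^2\|W\|^2\mathbf 1_{\mathcal G}]=O(\kappa\Theta)$. Applying Cauchy–Schwarz to (24), with (25) and (14), gives

$$\frac{\Theta^2}{16}\le O(\kappa\Theta)\,\frac{MR_0\,\mathbb ED_t}{\gamma\mu}=O\!\left(\frac{\kappa\Theta M\epsilon F_0}\theta\right).$$

Since $\Theta\ge\theta F_0$, this forces $\epsilon\ge c_2\theta^2/(\kappa M)$ for an absolute $c_2>0$. Take $c_1=\min\{\rho,c_2\}$. □

## C ROUND AND COMMUNICATION LOWER BOUNDS

*Proof of Theorem 5.1.* **The selected count.** For (4), the gap is $F=\|x\|^2/2$. The update is $x^+=(1-\gamma)x+\gamma w$, where $w=\mathbf 1_C/m-\mathbf 1/M$ has squared norm $1/m-1/M$. For $x\ne0$, set

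$$\alpha=\gamma(2-\gamma),\qquad Y=\frac{\alpha\|x\|^2}{\gamma^2},\qquad Z=Y+\frac1M,\qquad\nu=\frac1Z<M.$$

Then $\Phi_x(m)=\frac{\gamma^2}2(1/m-Z)$, so the rule selects $m=\lfloor\nu\rfloor+1$. It follows that

$$0<Z-1/m\le\min\{Z,Z^2\},\qquad\|w\|^2<Y.$$

For $\gamma\le1/12$, we get $\|x^+\|\ge(1-\gamma-\sqrt\alpha)\|x\|\ge\|x\|/2$. Hence $x^+\ne0$ and $Z^+\ge Z/4$.

**Growth of the count.** Expanding the update gives

$$Z^+-Z=-\alpha(Z-1/m)+\chi,\qquad\chi=\frac{2\alpha(1-\gamma)}\gamma\langle x,w\rangle.$$

Conditional on $x$, we have $\mathbb E\chi=0$. By (8) and $Z\ge1/M$,

$$\mathbb E\chi^2\le\frac{4\alpha Y\|w\|^2}{M-1}\le8\alpha Z^3.$$

Thus $\mathbb E(Z^+-Z)^2\le9\alpha Z^3$. The identities

$$\nu^+-\nu=-\frac{Z^+-Z}{ZZ^+}=-\frac{Z^+-Z}{Z^2}+\frac{(Z^+-Z)^2}{Z^2Z^+}$$

give $\mathbb E(\nu^+-\nu)\le37\alpha$ and $\mathbb E(\nu^+-\nu)^2\le144\alpha\nu$. Since $\alpha\le2\gamma$ and $\nu\le m$,

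$$\mathbb E(\nu^+-\nu)\le74\gamma,\qquad\mathbb E\big[(\nu^+)^2-\nu^2\big]\le436\gamma m.$$

**Stopping.** As a function of the gap, $\nu(F)=(2(2-\gamma)F/\gamma+1/M)^{-1}$ is decreasing and bounded. Theorem 4.3 gives $\tau_\varepsilon<\infty$ almost surely. Sum the last two bounds up to $\min\{\tau_\varepsilon,T\}$ and let $T\to\infty$ to obtain

$$\mathbb E\tau_\varepsilon\ge\frac{\nu(\varepsilon)-\nu(F_0)}{74\gamma},\qquad\mathbb E\sum_{t<\tau_\varepsilon}m_t\ge\frac{\nu(\varepsilon)^2-\nu(F_0)^2}{436\gamma}.$$

For part 1, start with $Y=2/M$. Then $\nu(F_0)=M/3$ and $\nu(F_0/2)=M/2$. For part 2, use $\nu(\varepsilon)\ge\gamma/(5\varepsilon)$ and $\nu(F_0)\le\gamma/(12\varepsilon)$.

**The fixed count.** With $m=\lceil\gamma/\varepsilon\rceil\le M$ and $F>\varepsilon$,

$$\mathbb EF^+\le(1-\alpha)F+\gamma\varepsilon/2\le(1-\gamma)F.$$

Hence $\mathbb P(\tau_\varepsilon>t)\le e^{-\gamma t}F_0/\varepsilon$, which gives $\mathbb E\tau_\varepsilon=O(\gamma^{-1}\log(F_0/\varepsilon))$. Multiply by $m\le2\gamma/\varepsilon$. □

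## D STALLING CONSTRUCTIONS

Each construction gives a region that is invariant under all one-client steps. In this region, every such step strictly lowers $f$, and the gap is bounded away from zero. These properties imply Theorem 5.2. Since $L$ is an upper bound on smoothness, one sufficiently large $K$ serves for both parts.

### D.1 A quadratic objective

*Proof of Theorem 5.2, part 1.* Let $\gamma=K^2/\kappa^2$, which is small for large $\kappa$. In polar coordinates $(r,\omega)$, define

$$S(\omega)=2\sqrt\gamma\cos\omega\,\sqrt{1-\gamma\cos^2\omega},\qquad P(\omega)=\int_0^\omega S(u)\,du,$$

$$\psi(r,\omega)=\gamma(r-1)\cos2\omega-P(\omega).$$

Fix a smooth cutoff $\chi(r)$ supported in $[1/2,2]$ and equal to one near $r=1$. For $j=1,\dots,4$, put

$$f_j=\tfrac12r^2+\gamma^{-1}\chi(r)\,\psi(r,\omega-j\pi/2).$$

Since $P(\omega+\pi)=-P(\omega)$, these functions are well defined and their four perturbations sum to zero. Thus $f=r^2/2$ and $\mu=1$. The client Hessians have norm $O(\gamma^{-1/2})$, so $L=K\gamma^{-1/2}=\kappa$ is a valid smoothness constant.

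Consider a point near the unit circle with polar coordinates $(r,\omega+j\pi/2)$. In the radial and angular frame at that point, its image under $T_{\{j\}}$ has components

$$(1-\gamma)r-\gamma\cos2\omega,\qquad\frac{S(\omega)+2\gamma(r-1)\sin2\omega}r.$$

At $r=1$, their squares sum to one. The derivative of the image's norm with respect to $r$ is, at $r=1$,

$$(1-\gamma)(1-2\gamma\cos^2\omega)-S^2+2\gamma S\sin2\omega\ \in\ [\,1-O(\gamma),\ 1-\gamma+\gamma^2\,]\subset(0,1).$$

By compactness of the circle, there is $\epsilon_0>0$ such that $1<\|x\|\le1+\epsilon_0$ implies $1<\|T_{\{j\}}x\|<\|x\|$ for every $j$. This annulus is the required region. □

### D.2 Strongly convex clients

We use the following theorem of Azagra & Mudarra (2016, Theorem 1.3). Let $E\subseteq\mathbb R^d$ and $B>0$. Suppose that $\varphi:E\to\mathbb R$ and $J:E\to\mathbb R^d$ satisfy

$$\varphi(x')-\varphi(x)-\langle J(x),x'-x\rangle\ge\frac{\|J(x')-J(x)\|^2}{2B}\quad\text{for all }x,x'\in E.\tag{26}$$

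Then $\varphi$ extends to a convex function on $\mathbb R^d$ whose gradient is $B$-Lipschitz and equals $J$ on $E$.

*Proof of Theorem 5.2, part 2.* Take $\gamma=1$ and $a=K/\kappa$, which is small for large $\kappa$. Let $d=M-1\ge24/a^2$, and let $v_1,\dots,v_M$ be the unit vertices of a regular simplex in $\mathbb R^d$. Thus

$$\sum_iv_i=0,\qquad\frac1M\sum_iv_iv_i^\top=\frac Id,\qquad\langle v_i,v_j\rangle=-\frac1d\quad(i\ne j).$$

**The clients.** For $s\in[-a/4,1]$, define

$$\rho(s)=1-\sqrt{1-a^2(2-s)^2(1-s^2)},\qquad\lambda(s)=\rho(s)+as(2-s).$$

For small $a$, we have $a^2\le\lambda(s)\le2a$ and $|\lambda'(s)|=O(a)$. To check the lower bound when $s\ge a$, note that $as(2-s)\ge a^2$. When $s<a$, use $\rho(s)=2a^2+O(a^3)$ and $as(2-s)\ge-a^2/2-O(a^3)$.

On the cap $E_i=\{x:\|x\|=1,\ \langle x,v_i\rangle\ge-a/4\}$, write $s=\langle x,v_i\rangle$ and prescribe

$$\varphi_i(x)=\frac a2(2-s)^2,\qquad J_i(x)=(\lambda(s)-a^2)x-a(2-s)v_i.$$

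The left side of (26) equals

$$\frac a2(s'-s)^2+\frac{\lambda(s)-a^2}2\|x'-x\|^2,$$

while

$$\|J_i(x')-J_i(x)\|\le(\lambda(s)-a^2)\|x'-x\|+O(a)|s'-s|.$$

Hence (26) holds with $B=O(a)$, uniformly in $M$. Extend $\varphi_i$ and set $f_i=\varphi_i+a^2\|x\|^2/2$. These clients are $\mu$-strongly convex and $L$-smooth with $\mu=a^2$ and $L=Ka$. Thus $L/\mu=\kappa$ and $\gamma=K^2\mu/L^2$.

**An invariant part of a level set.** The compact set $E=\bigcap_iE_i$ contains $v_1$. For $x\in E$, put $s_j=\langle x,v_j\rangle$. Then

$$\begin{aligned}T_{\{j\}}x&=(1-\lambda(s_j))x+a(2-s_j)v_j\\&=(1-\rho(s_j))x+a(2-s_j)(v_j-s_jx).\end{aligned}$$

The second expression shows that $\|T_{\{j\}}x\|=1$. The first gives, for every $i$,

$$\langle T_{\{j\}}x,v_i\rangle\ge-(1-a^2)\frac a4-\frac{3a}d\ge-\frac a4+\frac{a^3}8.$$

So every one-client step maps $E$ into its interior relative to the sphere.

The simplex identities give, for $x\in E$,

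$$f(x)=c_0:=\frac a2\Big(4+\frac1d\Big)+\frac{a^2}2,\qquad\nabla f(x)=\bar\rho(x)\,x,\qquad\bar\rho(x)=\frac1M\sum_i\rho(s_i).$$

Since $M^{-1}\sum_is_i^2=1/d$, the function $\bar\rho$ tends uniformly to $\rho(0)>0$ as $M\to\infty$. Choose $M$ so large that

$$0<(1-a^2)\max_E\bar\rho<\min_E\bar\rho.\tag{27}$$

In particular, $\nabla f\ne0$ on $E$, so $c_0>f(x^\star)$.

**Approach from outside.** For small $\epsilon_0>0$, consider $U=\{rx:x\in E,\ 1<r\le1+\epsilon_0\}$. Let $rx\in U$ and $y=T_{\{j\}}(rx)$. Since $L<1$, the map $T_{\{j\}}$ is $(1-a^2)$-Lipschitz. Hence

$$\|y\|-1\le\|y-T_{\{j\}}x\|\le(1-a^2)(r-1),$$

and $y/\|y\|\in E$ if $\epsilon_0$ is small enough. In the other direction, smoothness gives

$$\|y\|-1\ge\langle y-T_{\{j\}}x,\ T_{\{j\}}x\rangle\ge(r-1)\big(1-\rho(s_j)-L\big)>0.$$

Thus $U$ is invariant. Finally, convexity and smoothness give, throughout $U$,

$$\bar\rho(x)(r-1)\le f(rx)-c_0\le\big(\bar\rho(x)+L\epsilon_0\big)(r-1).$$

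Apply this at both $rx$ and $y$. For sufficiently small $\epsilon_0$, (27) yields $c_0<f(y)<f(rx)$. Hence $U$ is the required region. □
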